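# Estimating elliptic systems of type G stochastic partial differential equations from one realisation on a bounded domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian field observed on a bounded domain does not determine the system of stochastic partial differential equations that generated it. Rotations of the equations are unidentifiable, and in low dimensions the range cannot be estimated consistently. We show that independent pure-jump type G noise removes both obstructions. For elliptic systems of constant-coefficient differential operators in dimension $d\ge2$, we estimate every coefficient consistently, up to the ordering and scaling of the equations. The data are one realisation at about $n$ quasi-uniform sites, with or without Gaussian measurement errors. We assume a compact parameter set, a known error level, and noise with finite variance, infinitely many jumps and a known bound $\beta<2$ on its activity. The rate for a coefficient depends on how far it lies below the top order, with a transition at $d/2$. The rates are minimax for symmetric noise of activity exactly $\beta$, provided that the variables have a common order $\alpha$ or the data are exact. For normal inverse Gaussian noise, the normalised dependence matrix is estimated at rate $1/n$ from exact data, and at rate $n^{-d/(2\alpha+d)}$ from noisy data when the order is common.

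**Key words:** Fixed-domain asymptotics; Identifiability; Minimax rates; Multivariate random fields; Non-Gaussian models; Stochastic partial differential equations.

## 1 Introduction

Multivariate spatial data often consist of a single map of each variable. Following Lindgren et al. (2011), a convenient way to model such data is through a system of stochastic partial differential equations (SPDEs) $Kx=\dot M$, where $K$ is a matrix of operators and $\dot M$ is a vector of white noises. Hu et al. (2013) studied Gaussian systems. Bolin and Wallin (2020), building on Bolin (2014) and Wallin and Bolin (2015), introduced systems with type G noise. These are now part of a general modelling framework (Bolin et al., 2026).

Bolin and Wallin (2020) set the general system aside because its parameters are hard to identify. They worked instead with a dependence matrix $D$ multiplying a diagonal matrix of Matérn operators. They found that an orthogonal factor of $D$ has no effect on the covariances, although it can change the law of a non-Gaussian field. They also argued that their most flexible construction, type G$_4$, can be used without replicates. This leaves open which features of $K$ one realisation determines, and how accurately.

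For Gaussian fields on a fixed domain, the answer is restrictive. The systems $K$ and $QK$ give the same law for every orthogonal matrix $Q$. The Matérn range cannot be estimated consistently for $d\le3$ (Zhang, 2004), in contrast to higher dimensions (Anderes, 2010; Bolin and Kirchner, 2023). Measurement errors slow down the estimation of what remains (Tang et al., 2021). Fixed-domain prediction of non-Gaussian fields was recently studied by Bevilacqua and Araya (2026), but we know of no published fixed-domain rates for the operator of a non-Gaussian system.

The main contribution of this work is to answer the question for type G$_4$ noise and elliptic systems of constant-coefficient differential operators in dimension $d\ge2$. Under the assumptions of Section 2, one noisy realisation on a bounded domain determines the whole system, up to the ordering and scaling of its equations. This includes the dependence matrix, anisotropy, advection, ranges and all couplings between the variables. We give a rate for each coefficient at every level of measurement error. We also prove a lower bound for symmetric noise, which matches when the variables have a common order or the data are exact. The row directions of $D$, which Gaussian data cannot reveal at all, attain the fastest of these rates.

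Several ingredients have precedents.

- That non-Gaussianity identifies a mixing matrix is the basis of independent component analysis (Comon, 1994). Spatial blind source separation (Bachoc et al., 2020) instead uses differences between covariance functions on an increasing domain.
- The rate $n^{-1/\beta}$, driven by the largest innovations, is known for long heavy-tailed autoregressions (Davis et al., 1992; Andrews et al., 2009).
- The rate $n^{1/2-1/\beta}$ is known for the drift of a stable-driven stochastic differential equation (Clément and Gloter, 2015). Masuda (2010) used bounded odd scores in a related problem.
- Rates that depend on the order of a coefficient occur for Gaussian parabolic equations (Huebner and Rozovskii, 1995; Altmeyer et al., 2024).

Our setting differs in that there is no time ordering, the jumps fall between the sites, and the noise cannot be recovered from the data even when $K$ is known.

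Section 2 defines the model, and Section 3 states the results. The estimator is constructed in Section 4, and Section 5 contains a discussion. The three appendices contain (A) preliminary estimates, (B) the proof of the upper bound and (C) the proof of the lower bound.

## 2 Systems of SPDEs with type G noise

### 2.1 Elliptic systems

Fix $d\ge2$, $p\ge1$ and integers $\alpha_1,\dots,\alpha_p>d/2$, with minimum $\alpha_-$ and maximum $\alpha_+$. We consider
$$
\sum_{i=1}^pK_{ki}x_i=\dot M_k\quad\text{on }\mathbb R^d,\qquad K_{ki}=\sum_{|a|\le\alpha_i}\theta_{ki,a}\,\partial^a,\qquad k=1,\dots,p, \tag{1}
$$
with real coefficients. We call $\gamma=\alpha_i-|a|$ the *gap* of $\theta_{ki,a}$, and write $\|K\|_\gamma$ for the Euclidean norm of the coefficients with gap $\gamma$. The terms with gap zero form the principal part $K^\circ$. The symbol $K(\xi)$ is obtained by replacing $\partial$ with $\mathrm i\xi$.

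**Definition 2.1.** The operator $K$ is *admissible* if $K(\xi)$ is invertible for all $\xi\in\mathbb R^d$, $K^\circ(\xi)$ is invertible for all $\xi\ne0$, and the coefficients in each row of $K^\circ$ form a unit vector.

The last condition is a normalisation, since the scale of a row can be moved to the noise. Similarly, multiplying $K$ from the left by a signed permutation matrix $\Pi$ only relabels the noise components and changes their signs. Throughout, $\Theta$ is a compact set of admissible operators that is closed under these multiplications.

**Example 1.** For even $\alpha_i$, the Matérn-SPDE model of Bolin and Wallin (2020),
$$
K=D\,\operatorname{diag}\big((\kappa_1^2-\Delta)^{\alpha_1/2},\dots,(\kappa_p^2-\Delta)^{\alpha_p/2}\big), \tag{2}
$$
is admissible once the rows of the invertible matrix $D$ are normalised. So is the full system $K_{ki}=D_{ki}(\kappa_{ki}^2-\Delta)^{\alpha_i/2}$, provided that its symbol is invertible.

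### 2.2 The noise

For each $k$, let $(u,v)$ run through a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $du\,\rho_k(dv)$. Attach an independent standard normal variable $z$ to each point. The $p$ processes are independent. Type G$_4$ noise with skewness parameters $\mu_k\in\mathbb R$ is
$$
M_k(f)=M_k^0(f)-\mathsf E M_k^0(f),\qquad M_k^0(f)=\sum(\mu_kv+\sqrt v\,z)f(u);
$$
see Rosiński (1991). We say that the noise has an *atom* of type $k$ and size $J=\mu_kv+\sqrt v z$ at $u$. For vector-valued $f$ we put $M(f)=\sum_kM_k(f_k)$.

**Assumption 2.2.** Each $\rho_k$ has infinite mass and a finite second moment. There is a $\beta\in(0,2)$ such that $\rho_k((v,\infty))\le Cv^{-\beta/2}$ for all $v>0$ and all $k$.

Let $G$ be the inverse Fourier transform of $K(\xi)^{-1}$. Its entries belong to $L^1\cap L^2$, and the stationary solution of (1) is $x_i(s)=\sum_kM_k(G_{ik}(s-\cdot))$.

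### 2.3 The geostatistical model

Let $\mathcal D=[0,1]^d$ and $h=n^{-1/d}$. The data are
$$
y_i(s)=m_i+x_i(s)+\tau\,e_{is},\qquad s\in S_i\subset\mathcal D,\quad i=1,\dots,p, \tag{3}
$$
where the $e_{is}$ are independent standard normal variables, independent of $M$. The means $m_i$ are unknown constants. The error level $\tau=\tau_n\ge0$ is any bounded sequence, so both exact data and a fixed nugget effect are covered.

**Assumption 2.3.** Distinct points of $S_i$ are at least $ch$ apart, and every point of $\mathcal D$ is within $Ch$ of $S_i$, with constants that do not depend on $n$.

The variables need not be observed at the same sites. We write $\mathsf P_K$ for the law of the data.

## 3 Fixed-domain asymptotics

### 3.1 Rates of convergence

The rates are expressed through the resolution
$$
\ell_n(\alpha)=\max\Big\{n^{-1/d},\ (\tau^2/n)^{1/(2\alpha-d+2d/\beta)}\Big\}
$$
and the functions
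$$
\delta_\gamma(\ell)=\begin{cases}\ell^{\,d/\beta-\gamma},&\gamma<d/2,\\ \ell^{\,d/\beta-d/2}\,\{\log(1/\ell)\}^{-1/2},&\gamma=d/2,\\ \ell^{\,d/\beta-d/2},&\gamma>d/2.\end{cases} \tag{4}
$$
Because $\beta<2$, all of these tend to zero with $\ell$.

**Theorem 1.** *Let Assumptions 2.2 and 2.3 hold. There is an estimator $\hat K$, which uses $\Theta$, $\beta$ and $\tau$ but not $\rho_k$, $\mu_k$ or $m_i$, such that*
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{K\in\Theta}\mathsf P_K\left(\min_\Pi\max_{0\le\gamma\le\alpha_+}\frac{\|\hat K-\Pi K\|_\gamma}{\delta_\gamma(\ell_n(\alpha_+))}>A\right)=0 .
$$

The next theorem limits what any method can achieve, even when everything except $K$ is known.

**Theorem 2.** *Let Assumptions 2.2 and 2.3 hold. Suppose also that, for every $k$, $\mu_k=0$ and $\rho_k((v,\infty))\ge cv^{-\beta/2}$ for all small $v$. Then, for all large $n$ and all $K,K'\in\Theta$,*
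$$
\|\mathsf P_K-\mathsf P_{K'}\|_{\mathrm{TV}}\le C\sum_{\gamma=0}^{\alpha_+}\frac{\|K-K'\|_\gamma}{\delta_\gamma(\ell_n(\alpha_-))}.
$$

**Corollary 3.1.** *In the setting of Theorem 2, suppose that $\Theta$ contains a $C^1$ curve $(K_t)_{|t|\le1}$ along which the coefficients with gap less than $\gamma$ are constant, and that $\|\dot K_0\|_\gamma\ne0$. Then there is a $c>0$ such that, for all large $n$,*
$$
\inf_{\hat K}\sup_{K\in\Theta}\mathsf P_K\Big(\min_\Pi\|\hat K-\Pi K\|_\gamma\ge c\,\delta_\gamma(\ell_n(\alpha_-))\Big)\ge\frac14 .
$$
*If $\alpha_-=\alpha_+$ or $\tau=0$, the rate in Theorem 1 is therefore minimax for the coefficients with gap $\gamma$.*

**Remark 1.** Gaussian noise is not covered, but formally it corresponds to $\beta=2$. Then (4) tends to zero only for $\gamma\le d/2$. The Matérn range has gap two, so this is the known condition $d\ge4$. For $\beta<2$, the same threshold marks a change of rate, and consistency holds on both sides of it.

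**Remark 2.** The independence of the noise components matters. Type G$_3$ noise shares one variance process between the components and remains of type G$_3$ after a rotation. The individual equations are then unidentifiable.

### 3.2 Normal inverse Gaussian fields

Normal inverse Gaussian noise has $\rho_k(dv)\propto v^{-3/2}e^{-c_kv}dv$, so both tail bounds hold with $\beta=1$. Table 1 shows the rates for second-order systems in the plane, the setting of the applications in Bolin and Wallin (2020).

| Coefficients | Gap | Exact data | Fixed $\tau>0$ |
|---|---|---|---|
| Dependence matrix, anisotropy | 0 | $n^{-1}$ | $n^{-1/3}$ |
| Advection | 1 | $(n\log n)^{-1/2}$ | $n^{-1/6}(\log n)^{-1/2}$ |
| Ranges, zero-order couplings | 2 | $n^{-1/2}$ | $n^{-1/6}$ |

*Table 1: Rates for normalised operators when $d=2$, $\alpha_i=2$ and $\beta=1$.*

**Example 2.** In (2), the coefficient of $\partial_1^{\alpha_i}$ in $K_{ki}$ is $\pm D_{ki}$. The coefficient of $\partial_1^{\alpha_i-2}$ is $-\alpha_i\kappa_i^2/2$ times as large. Theorem 1 thus gives the normalised rows of $D$ at rate $\delta_0$, and the $\kappa_i$ at rate $\delta_2$. Corollary 3.1 applies within this submodel, by varying $D$ (if $p\ge2$) or $\kappa_i$. In particular, one map distinguishes the lower- and upper-triangular bivariate models that share a non-zero cross-covariance.

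**Example 3.** Generalised asymmetric Laplace noise has $\rho_k(dv)\propto v^{-1}e^{-c_kv}dv$ and satisfies Assumption 2.2 for every $\beta$. By Theorem 1, all coefficients can then be estimated at any prescribed polynomial rate from exact data. For fixed $\tau>0$, they can be estimated at rate $n^{-1/2+\eta}$ for any $\eta>0$.

## 4 Parameter estimation

The estimator uses two sources of information. Near a large atom, the field is a multiple of one column of $G$ plus a small disturbance, and this reveals the coefficients with small gaps. An error in a coefficient with a large gap instead acts as a drift in the noise, which can be detected by averaging over the domain.

Fix an integer $L\ge\max(\alpha_+,16d/\beta)$ and put $P=\alpha_++L$. Let $\ell$ be the power of $1/2$ in $[C_1\ell_n(\alpha_+),2C_1\ell_n(\alpha_+))$, and put $\varepsilon=\ell^{d/\beta}$. The constant $C_1$ and the constant $R$ below are specified in Appendix A.

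Divide $\mathbb R^d$ into dyadic cells $Q_j$, $j\in\mathbb Z^d$, of side $\ell$ and with centres $q_j$. For a cell in $\mathcal D$ and $f=(f_1,\dots,f_p)$, fit a polynomial of degree $P$ to $f_i$ on $S_i\cap Q_j$ by least squares. Let $X_j^{ia}f$ be the derivative $\partial^a$ of this polynomial at $q_j$. Define
$$
T_jf=\big(\ell^{P+d-\alpha_i}X_j^{ib}f\big)_{i\le p,\,|b|=P},\qquad \|f\|_{(j)}=\max\{|T_{j'}f|:R\ell\le|q_{j'}-q_j|\le2R\ell\}.
$$
For a row of coefficients $\theta=(\theta_{i,a})$ and an intercept $\vartheta$, define the residuals
$$
\zeta_j(\theta,\vartheta)=\varepsilon^{-1}\ell^d\Big(\sum_{i}\sum_{|a|\le\alpha_i}\theta_{i,a}X_j^{ia}y-\vartheta\Big).
$$
We identify a sequence indexed by cells with a step function on $\mathcal D$. We write $\psi=\tanh$, and $e_1,\dots,e_p$ for the unit vectors of $\mathbb R^p$.

**Step 1 (gaps below $d/2$).** Pick the cell with the largest $|T_jy|$, and delete all cells whose centres are within $\sqrt\ell$ of its centre. Repeat until no cells remain. For a set $\{j_1,\dots,j_p\}$ of picked cells, define the misfit as the infimum of
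$$
\sum_{l=1}^p\big\|y-J_l'G'(\cdot-u_l')e_l\big\|_{(j_l)} \tag{5}
$$
over $K'\in\Theta$, $J_l'\in\mathbb R$ and $|u_l'-q_{j_l}|\le R\ell/4$. Here $G'$ is the Green's function of $K'$. Order the sets by their last pick, and take the first one with misfit at most $\sqrt\varepsilon$. The initial estimate is an operator $K'$ that attains this infimum to within $\varepsilon$.

**Step 2 (gaps above $d/2$).** Define the weak norm
$$
\|f\|_*=\sum_{N\ge0}4^{-dN}\sum_{B}\Big|\int_Bf\Big|,
$$
where $B$ runs through the dyadic cubes of side $2^{-N}$ in $\mathcal D$. For each row, keep the coefficients with gaps below $d/2$ fixed. Minimise $\|\psi(\zeta(\theta,\vartheta))\|_*$ over the other coefficients and $\vartheta$, to within $\ell^{d}$.

**Step 3 (gap $d/2$, for even $d$).** Let $\mathcal J$ be the set of cells with $\ell^{3/4}\le|q_j-q_{j_l}|\le\ell^{1/2}$ for one of the $p$ cells chosen in Step 1. For each row, minimise $\sum_{j\in\mathcal J}\log\cosh\zeta_j(\theta,\vartheta)$ over the coefficients with gap $d/2$, keeping the others and $\vartheta$ fixed.

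Approximate minimisers are chosen from countable dense sets, so the estimator is measurable. If a step cannot be carried out, an arbitrary value is returned.

## 5 Discussion

For the systems considered here, independent type G noise does more than enlarge the class of marginal distributions. It makes the individual equations estimable from one map, including the parts that the covariance function hides. The difficulty of identifying the full system is therefore a matter of rates, and (4) shows which coefficients are the hardest.

Several cases are not covered. We have not treated fractional powers, spatially varying coefficients, $d=1$, or noise with a Gaussian component. For noisy data and unequal orders, our upper and lower bounds need not match. The estimator was designed to establish the rates, and we make no claim about its performance in small samples. Whether maximum likelihood attains the same rates, and how fine a finite element mesh this would require, are natural questions for future work.

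## Appendix A: Preliminary estimates

Constants $c,C>0$ may change between lines, and are uniform in $n$ and $K\in\Theta$. We always take $n$ large. Put $\omega_\gamma=\ell^{\gamma-d/2}$, $\{\log(1/\ell)\}^{1/2}$ or $1$, according as $\gamma$ is below, equal to or above $d/2$. Then
$$
\delta_\gamma:=\delta_\gamma(\ell)=\varepsilon\ell^{-d/2}/\omega_\gamma .
$$

### A.1 Green's functions

The *kernel* of a symbol $\sigma$ is its inverse Fourier transform. We use two standard facts.

**(F1)** Suppose that $|\partial^b\sigma(\xi)|\le C_b(1+|\xi|)^{\nu-|b|}$ for all $b$, where $\nu>-d$. Then the kernel is smooth off the origin and is bounded there by $C|z|^{-d-\nu}$. If $\nu<0$, it is an integrable function (Stein, 1993, Section VI.4).

**(F2)** Suppose that $\sigma$ is dominated by a fixed integrable function on the unit ball, and that $|\partial^b\sigma(\xi)|\le C_b|\xi|^{\nu-|b|}$ for $|\xi|\ge1/2$. Then each derivative of the kernel is bounded on compact subsets of $\mathbb R^d\setminus\{0\}$, in terms of these bounds only. If symbols with common bounds converge in $C^\infty_{\rm loc}(\mathbb R^d\setminus\{0\})$, then so do their kernels. To see this, split $\sigma$ with a smooth cutoff, integrate the outer part by parts, and use dominated convergence.

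For $0<r\le1$, let $K^r(\xi)=K(\xi/r)\operatorname{diag}(r^{\alpha_i})$. This multiplies the coefficients with gap $\gamma$ by $r^\gamma$. The corresponding Green's function is $G^r_{ik}(z)=r^{d-\alpha_i}G_{ik}(rz)$. By admissibility and compactness,
$$
|\partial^b(K^r)^{-1}_{ik}(\xi)|\le C_b(r+|\xi|)^{-\alpha_i-|b|}. \tag{6}
$$
Taking $r=1$ and applying (F1) gives
$$
|\partial^bG_{ik}(z)|\le C|z|^{-d-\nu}\qquad\text{whenever }\nu>-d\text{ and }\nu\ge|b|-\alpha_i. \tag{7}
$$

### A.2 The local statistics

By Markov's polynomial inequality, a polynomial of degree $P$ has at least half of its maximum modulus over $Q_j$ on some subcube of side $c\ell$. We choose $C_1$ so large that such a subcube contains at least $c(\ell/h)^d$ points of each $S_i$. The normalised least-squares matrices are then uniformly invertible. Hence
$$
X_j^{ia}f=\sum_{s\in S_i\cap Q_j}w_sf_i(s),\qquad|w_s|\le C\ell^{-|a|}(h/\ell)^d .
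$$
The fit is exact for polynomials of degree $P$. Taylor's formula therefore gives, for $|a|\le N\le P$,
$$
|X_j^{ia}f|\le C\sup_{Q_j}|\nabla^{|a|}f_i|,\qquad|X_j^{ia}f-\partial^af_i(q_j)|\le C\ell^{N+1-|a|}\sup_{Q_j}|\nabla^{N+1}f_i|. \tag{8}
$$
Put $\gamma=\alpha_i-|a|$, which may be negative here. Since $\tau h^{d/2}\le\varepsilon\ell^{\alpha_i-d/2}$, the measurement error in $X_j^{ia}y$ has standard deviation at most
$$
C\varepsilon\ell^{\gamma-d}. \tag{9}
$$

Write $m+x=m'+G*M^0$, where $m'$ is a constant vector. For a true row $\theta$ of $K$, let $\vartheta=\sum_i\theta_{i,0}m_i'$ and $\zeta_j=\zeta_j(\theta,\vartheta)$.

**Lemma A.1.** *Uniformly over the cells in $\mathcal D$:*

1. $\mathsf E|X_j^{ia}y|^2\le C\omega_\gamma^2$ *for* $|a|\le\alpha_i$;
2. $\mathsf P(|\zeta_j|>A)+\mathsf P(|T_jy|>A\varepsilon)\le CA^{-\beta/2}$ *for* $A\ge1$;
3. $\mathsf E\big(\sum_j\lambda_j\psi(\zeta_j)\big)^2\le C\sum_j\lambda_j^2$ *for all real numbers* $\lambda_j$.

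*Proof.* Let $g_j^{ia}(u)=(X_j^{ia}[G(\cdot-u)e_k])_{k\le p}$, so that $X_j^{ia}x=M(g_j^{ia})$. By (8), $|\sum_sw_se^{\mathrm i\xi\cdot s}|\le C\min(|\xi|,1/\ell)^{|a|}$. Plancherel's identity gives
$$
\|g_j^{ia}\|_2^2\le C\int\min(|\xi|,1/\ell)^{2|a|}(1+|\xi|)^{-2\alpha_i}d\xi\le C\omega_\gamma^2. \tag{10}
$$
Together with (9), this proves (1).

Put $F_j=\ell^d\sum\theta_{i,a}g_j^{ia}$ and $H_j(u)=T_jG(\cdot-u)$. Then $\varepsilon\zeta_j$ and $T_jy$ equal $M^0(F_j)$ and $M^0(H_j)$, plus centred Gaussian errors with standard deviation $O(\varepsilon)$. By (10), $F_j$ and $H_j$ have $L^2$ norms $O(\ell^{d/2})$. Since $KG=0$ off the origin, (7) and (8) with $N=P$ give
$$
|F_j(u)|+|H_j(u)|\le C(\ell/|u-q_j|)^{L},\qquad|u-q_j|\ge\sqrt d\,\ell. \tag{11}
$$
By Jensen's inequality, for $0<t\le2$,
$$
\ell^{-d}\int_{Q_{j'}}\big(|F_j|^t+|H_j|^t\big)\le C(1+|j-j'|)^{-tL}. \tag{12}
$$

Given the points $(u,v)$, the variable $M_k^0(f)$ is Gaussian with mean $\mu_k\sum vf(u)$ and variance $\sum vf(u)^2$. Assumption 2.2 gives $\int\min(1,tv)\rho_k(dv)\le Ct^{\beta/2}$. As $\min(1,\cdot)$ is subadditive and $\varepsilon^\beta=\ell^d$,
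$$
\mathsf E\min\Big(1,\sum\frac{v|f(u)|}{\varepsilon}\Big)\le C\ell^{-d/2}\!\int|f|^{\beta/2},\qquad
\mathsf E\min\Big(1,\sum\frac{vf(u)^2}{\varepsilon^2}\Big)\le C\ell^{-d}\!\int|f|^{\beta}. \tag{13}
$$
Applying this to $F_j/A$ and $H_j/A$, and using (12), proves (2).

The function $\psi$ is odd, bounded and Lipschitz, and $\zeta_j$ is conditionally symmetric about its conditional mean. The first bound in (13) therefore gives $|\mathsf E\psi(\zeta_j)|\le C\ell^{d/2}$. There are $\ell^{-d}$ cells, so the squared mean of the sum in (3) is at most $C\sum\lambda_j^2$.

Now resample the atoms and measurement errors in one cell $Q_{j'}$. By (12) and (13), this changes $\psi(\zeta_j)$ by at most $C(1+|j-j'|)^{-\beta L/4}$ in $L^2$, and $\beta L/4\ge4d$. The Efron–Stein inequality bounds the variance of the sum by
$$
C\sum_{j'\in\mathbb Z^d}\Big(\sum_j|\lambda_j|(1+|j-j'|)^{-4d}\Big)^2 .
$$
By Young's inequality, this is at most $C\sum\lambda_j^2$. ∎

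### A.3 Stability of the local fit

Stability results for point sources of a known operator are available; see, for example, El Badia and El Hajj (2012). We need to recover the operator as well.

**Lemma A.2.** *There is an $R_1\ge2\sqrt d$ such that, for each $R\ge R_1$, the following holds for some $c>0$ and all small $\ell$. Put $r=R\ell$. Let $K,K'\in\Theta$, and let $j_1,\dots,j_p$ be cells in $\mathcal D$ at distance at least $3r$ from its boundary. Let $u_l,u_l'$ be within $r/4$ of $q_{j_l}$, let $t_l\in\mathbb R$ and $k_l\in\{1,\dots,p\}$, and put*
$$
W=\sum_{l=1}^p\big\|G(\cdot-u_l)e_{k_l}-t_lG'(\cdot-u_l')e_l\big\|_{(j_l)} .
$$

*(a) If the $k_l$ are not distinct, then $W\ge c$.*

*(b) If $k_l=l$ and $t_l\ge0$ for all $l$, then $W\ge c\big(\sum_\gamma\ell^\gamma\|K-K'\|_\gamma+\sum_l|t_l-1|\big)$.*

*Proof.* We first prove a uniqueness statement.

**(U)** Let $\sigma$ be a rational function that tends to zero at infinity. Suppose that its denominator is a homogeneous polynomial with no real zeros apart from the origin, and that $\xi^b\sigma$ is locally bounded for $|b|=P$. If the kernels of $\xi^b\sigma$, $|b|=P$, all vanish on a non-empty open set, then $\sigma=0$.

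Indeed, off the origin these kernels solve the elliptic equation given by the denominator. They are therefore real analytic there (Hörmander, 1990, Theorem 8.6.1). Since $\mathbb R^d\setminus\{0\}$ is connected, they are supported at the origin. Thus $\xi_1^P\sigma$ and $\xi_2^P\sigma$ are polynomials. It follows that $\sigma$ is a polynomial, and hence zero.

*Reduction to an annulus.* Put $\bar u_l=(u_l-q_{j_l})/r$, define $\bar u_l'$ similarly, and let
$$
\phi_l=\Big(\partial^b\big[G^r(\cdot-\bar u_l)e_{k_l}-t_lG'^r(\cdot-\bar u_l')e_l\big]\Big)_{|b|=P}.
$$
In case (a), let $E=1+\sum|t_l|$. In case (b), let
$$
E=\sum_\gamma r^\gamma\|K-K'\|_\gamma+\sum_l\big(|t_l-1|+|\bar u_l-\bar u_l'|\big).
$$
We claim that, for small $r$ and with constants independent of $R$,
$$
\sum_l\sup_{1/2\le|z|\le3}|\nabla\phi_l(z)|\le CE,\qquad\sum_l\sup_{1\le|z|\le2}|\phi_l(z)|\ge cE. \tag{14}
$$
This implies the lemma. By (8), the entries of $T_{j'}$ that occur in $W$ equal $R^{\alpha_i-d-P}$ times the entries of $\phi_l((q_{j'}-q_{j_l})/r)+O(E/R)$. The rescaled centres are $O(1/R)$-dense in the annulus $1\le|z|\le2$. For large $R$, (14) thus gives $W\ge c_RE$.

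The first bound in (14) follows from (6), (F2) and the identity
$$
(K^r)^{-1}-(K'^r)^{-1}=(K^r)^{-1}(K'^r-K^r)(K'^r)^{-1}. \tag{15}
$$
Here the factor $\xi^b$ removes the singularity at the origin, because $P\ge2\alpha_+$.

*The limit.* If the second bound fails, there is a sequence with $r\to0$ along which $\phi_l/E\to0$ on the annulus for all $l$. Pass to a subsequence along which $K$, $K'$, $\bar u_l$ and $\bar u_l'$ converge, and use the same letters for the limits. Then $K^r\to K^\circ$ and $K'^r\to K'^\circ$. The determinants of $K^\circ$ and $K'^\circ$ are homogeneous and elliptic, so (U) applies to the symbols below.

The $t_l$ are bounded. Otherwise, dividing by the largest of them and using (U) would show that a column of $(K'^\circ)^{-1}$ vanishes. We may therefore assume that they converge.

The limit of $\phi_l$ vanishes on the annulus, and by analyticity everywhere off $\{\bar u_l,\bar u_l'\}$. The entries of its first term are homogeneous of negative degree about $\bar u_l$, and by (U) they are not all zero. That term is thus unbounded near $\bar u_l$, which forces $t_l\ne0$ and $\bar u_l'=\bar u_l$. Now (U) gives
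$$
(K^\circ)^{-1}e_{k_l}=t_l(K'^\circ)^{-1}e_l,\qquad l=1,\dots,p .
$$
The right-hand sides are linearly independent, which is a contradiction in case (a). In case (b), we get $K'^\circ=\operatorname{diag}(t_l)K^\circ$. The normalisation gives $t_l=1$, and so $E\to0$.

*The derivative.* Along a further subsequence,
$$
(K'^r-K^r,\ t-1,\ \bar u'-\bar u)/E\to(B,\dot t,\dot u)\ne0 .
$$
By (15) and (F2), the limit of $\phi_l/E$ is a translate of the kernels of $(\mathrm i\xi)^b\sigma_l$, where
$$
\sigma_l=(K^\circ)^{-1}\big[B(K^\circ)^{-1}-\dot t_l+\mathrm i\,\dot u_l\cdot\xi\big]e_l .
$$
This symbol tends to zero at infinity, since $\alpha_-\ge2$. By (U) it vanishes, so
$$
B=\operatorname{diag}(\dot t_l-\mathrm i\,\dot u_l\cdot\xi)\,K^\circ .
$$
Column $i$ of $B$ has degree at most $\alpha_i$, so $\dot u=0$. By the normalisation, the principal coefficients of each row of $B$ are orthogonal to those of the same row of $K^\circ$. Hence $\dot t=0$ and $B=0$, a contradiction. ∎

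Apply part (b) with $R=R_1$, $K'=K$, $u_l'=u_l$, one $t_l$ equal to zero and the others equal to one. This gives a $c_0>0$ such that
$$
\max\{|H_j(u)e_k|:|q_j-u|\le3R_1\ell\}\ge c_0 \tag{16}
$$
for all $k$ and all $u\in\mathcal D$ at distance at least $\sqrt\ell$ from the boundary. By (11), there is an $R_0$ such that $|H_j(u)e_k|\ge c_0/2$ implies $|q_j-u|\le R_0\ell$. The estimator uses $R=\max(R_1,4R_0)$.

## Appendix B: Proof of Theorem 1

By compactness, it suffices to prove that the normalised errors are $O_P(1)$ along every sequence of true operators $K=K_n$ that converges to some $K_\infty\in\Theta$. We use the same noise $M$ for all $n$.

For $\eta>0$, call an atom *large* if it lies in $\mathcal D$ and has $|J|>\eta$. Almost surely, there are finitely many large atoms, located at distinct interior points. Write
$$
y=y^\eta+\sum_{\text{large}}J\,G(\cdot-u)e_k .
$$
The field $y^\eta$ is independent of the large atoms. Its law is that of $y$ conditioned on there being no large atoms, an event of fixed positive probability. Therefore Lemma A.1 holds for $y^\eta$, conditionally on the large atoms, with constants depending on $\eta$.

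### B.1 Step 1

We first show that
$$
\lim_{\eta\to0}\limsup_{n\to\infty}\mathsf E\sum_j|T_jy^\eta|^2=0. \tag{17}
$$
By (9) and (12), the contributions to this sum are as follows.

- The atoms in $\mathcal D$ contribute a variance of at most $C\,\mathsf E\sum_{u\in\mathcal D,|J|\le\eta}J^2$, which tends to zero with $\eta$.
- The atoms outside $\mathcal D$ contribute a variance of at most $C\sum_j\int_{\mathcal D^c}|H_j|^2=O(\ell)$.
- The measurement errors contribute $O(\ell^{-d}\varepsilon^2)=o(1)$.
- Each mean is $O(\ell^d)$, so the squared means contribute $O(\ell^d)$.

This proves (17).

Since each $\rho_k$ has infinite mass, we can choose $\eta_0$ so that, with probability as close to one as we wish, $\mathcal D$ contains an atom of each type with $|J|>\eta_0$. Put $\eta_1=c_0\eta_0/4$. By (17), we can then choose $\eta<\eta_0$ so that $\max_j|T_jy^\eta|\le\eta_1/2$ with probability as close to one as we wish. It suffices to prove all remaining bounds on these two events.

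The *neighbourhood* of a large atom consists of the cells with centres within $\sqrt\ell/2$ of it. By (11), the atom contributes $O(|J|\ell^{L/2})=o(\varepsilon)$ to $T_jy$ outside its neighbourhood. For large $n$, we thus have $|T_jy-JH_j(u)e_k|\le\eta_1$ in the neighbourhood of each large atom, and $|T_jy|\le\eta_1$ elsewhere.

Suppose that the cells picked so far lie within $R_0\ell$ of distinct large atoms. Then the neighbourhoods of these atoms have been deleted, and the other neighbourhoods are intact. If an atom with $|J|>\eta_0$ remains, (16) shows that the next pick has $|T_jy|\ge3\eta_1$. It therefore lies in the neighbourhood of a new large atom, for which
$$
|JH_j(u)e_k|\ge2\eta_1\qquad\text{and}\qquad|JH_j(u)e_k|\ge c_0|J|-2\eta_1 .
$$
The second inequality follows from (16) and the maximality of the pick. Adding the two gives $|H_j(u)e_k|\ge c_0/2$, so $|q_j-u|\le R_0\ell$. By induction, an initial segment of the picks lies within $R_0\ell$ of distinct large atoms, and all types occur among them.

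Given the large atoms, there are boundedly many possibilities for these picks. By Lemma A.1(2), each of them satisfies
$$
\|y-JG(\cdot-u)e_k\|_{(j)}=O_P(\varepsilon).
$$
A set of $p$ such picks with distinct types therefore has misfit $O_P(\varepsilon)$. By Lemma A.2(a), a set with a repeated type has misfit at least $c\eta-O_P(\varepsilon)$. With probability tending to one, the selected set thus consists of one atom of each type.

Replace $K$ by $\Pi K$, with $\Pi$ chosen so that $k_l=l$ and $t_l=J_l'/J_l\ge0$. The triangle inequality gives $W=O_P(\varepsilon)$ in Lemma A.2(b). Hence the initial estimate satisfies
$$
\|K'-\Pi K\|_\gamma=O_P(\varepsilon\ell^{-\gamma}).
$$
For $\gamma<d/2$, this is $O_P(\delta_\gamma)$.

There are finitely many rows and signs, so in the remaining steps we may consider one fixed true row. We will use the following observation twice. An error of order $O_P(\delta_\gamma)$ in a coefficient with gap $\gamma$ changes the residuals by amounts $\chi_j$ that satisfy
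$$
\sum_j\chi_j^2=O_P\big(\varepsilon^{-2}\ell^{2d}\delta_\gamma^2\cdot\ell^{-d}\omega_\gamma^2\big)=O_P(1), \tag{18}
$$
by Lemma A.1(1). The same holds for an error of order $O_P(\varepsilon\ell^{-d/2})$ in the intercept.

### B.2 Step 2

Let $V_n$ be the vector-valued step function with entries $-1$ and $X_j^{ia}y$, for gaps $\gamma\ge d/2$. Let $V(s)$ have entries $-1$ and $\partial^am_i+M(\partial^aG_{i\cdot}(s-\cdot))$, computed for $K_\infty$.

*Convergence.* We show that $V_n\to V$ in $L^1(\mathcal D)$ in probability. Fix $t\in(\max(1,\beta),2)$. The von Bahr–Esseen inequality for compensated Poisson integrals gives $\mathsf E|M(f)|^t\le C\|f\|_t^t$. By (7),
$$
|\partial^aG_{ik}(z)|\le C\min(|z|^{-d/2},|z|^{-d-1}),
$$
and the right-hand side is in $L^t$. So $V$ is well defined, and the functions $\partial^aG_{ik}$ converge in $L^t$ as $K_n\to K_\infty$. The measurement errors are negligible by (9).

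It remains to show that $\|g_j^{ia}-\partial^aG_{i\cdot}(s-\cdot)\|_t\to0$, uniformly in $j$ and $s\in Q_j$. Consider the ball of radius $\ell^{1/(d+2)}$ about $q_j$. Outside it, (7) and (8) bound the difference by $C\ell|u-q_j|^{-d-1}$, whose $L^t$ norm there tends to zero. Inside it, both terms tend to zero in $L^t$. For $g_j^{ia}$, this follows from (10) and Hölder's inequality.

*Linear independence.* The entries of $V$ are almost surely linearly independent in $L^1(\mathcal D)$. To see this, take for each type the point $(u_k,v_k)$ in $\mathcal D$ with the largest $v$. Condition on everything except the corresponding normal variables $z_1,\dots,z_p$.

Let $B$ be a row of operators with gaps at least $d/2$, and suppose that $\sum_k\sqrt{v_k}\,BG(\cdot-u_k)e_k$ is constant on $\mathcal D$. Then each $BGe_k$ is smooth at the origin, and by (7) it is a Schwartz function. Its Fourier transform is rational, and so it vanishes. Thus $B=0$.

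The functions $\sum_k\sqrt{v_k}\,\partial^aG_{ik}(\cdot-u_k)$ are therefore linearly independent modulo constants. Choose bounded test functions with mean zero that are biorthogonal to them, and integrate the non-constant entries of $V$ against these test functions. The determinant of the resulting matrix is a polynomial in $(z_1,\dots,z_p)$. It is monic on the diagonal $z_1=\dots=z_p$, so it is almost surely non-zero. This proves the claim.

*A lower bound for the criterion.* For a unit vector $\lambda$ and $t>0$, put
$$
f=\frac{\psi(\zeta+t\lambda\cdot V_n)-\psi(\zeta)}{\min(t,1)} .
$$
We claim that
$$
\Big(\inf_{t,\lambda}\|f\|_*\Big)^{-1}=O_P(1). \tag{19}
$$
Note that $f$ has the sign of $\lambda\cdot V_n$, and that $|f|\le2(1+|V_n|)$.

By the convergence and linear independence just proved, there is an $\eta'\in(0,1)$ such that $\inf_\lambda\int\min(1,|\lambda\cdot V_n|)\ge3\eta'$ with high probability. The set where $|\lambda\cdot V_n|\ge\eta'$ then has measure at least $2\eta'$. By Lemma A.1(2), for large $A$ the set where $|\zeta|>A$ has measure at most $\eta'$ with high probability. On these events, for all $t$ and $\lambda$,
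$$
\int_{\mathcal D}f\,\psi(\lambda\cdot V_n)\ge\eta'^2\psi(\eta')\psi'(A+1)=:2c_1 .
$$

Let $V^{(N)}$ be the average of $V$ over the dyadic cubes of side $2^{-N}$. Replacing $\psi(\lambda\cdot V_n)$ by $\psi(\lambda\cdot V^{(N)})$ changes the integral by at most
$$
2\int_{\mathcal D}(1+|V_n|)\min(2,|V_n-V^{(N)}|).
$$
This tends to zero in probability when first $n$ and then $N$ tends to infinity. For a fixed large $N$, we thus have, with high probability and for all $t$ and $\lambda$,
$$
c_1\le\int_{\mathcal D}f\,\psi(\lambda\cdot V^{(N)})\le4^{dN}\|f\|_* .
$$
This proves (19).

*The rate.* Lemma A.1(3) gives $\mathsf E|\int_B\psi(\zeta)|\le C\ell^{d/2}$ for every dyadic cube $B$. Hence $\|\psi(\zeta)\|_*=O_P(\ell^{d/2})$. Since $\|\cdot\|_*\le2\|\cdot\|_{L^2(\mathcal D)}$, (18) shows that the errors from Step 1 change the criterion by $O_P(\ell^{d/2})$, uniformly in its argument.

Write the error of the minimiser, including the intercept, as $\varepsilon\ell^{-d}t\lambda$. Comparing the minimiser with the true value gives $\min(t,1)\|f\|_*=O_P(\ell^{d/2})$. By (19), $t=O_P(\ell^{d/2})$. The error is therefore $O_P(\varepsilon\ell^{-d/2})$, which is $O_P(\delta_\gamma)$ for $\gamma>d/2$.

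### B.3 Step 3

Condition on the large atoms, and fix one of the boundedly many possibilities for $\mathcal J$. Constants may now depend on the large atoms. Let $Z_j$ be the vector of the $X_j^{ia}y$ with gap $d/2$. Write $Z_j=Z_j^*+Z_j^\eta$, where $Z_j^*$ comes from the large atoms and $Z_j^\eta$ from $y^\eta$. Put $S=\ell^{-d/2}\omega_{d/2}$. All sums below are over $\mathcal J$, which has $O(\ell^{-d/2})$ elements.

Let $\Phi_k$ be the vector of the kernels of $(\mathrm i\xi)^a(K_\infty^\circ)^{-1}_{ik}$ with gap $d/2$. It is homogeneous of degree $-d/2$. Around the selected atom of type $k$, (F2) and (8) give, uniformly,
$$
Z_j^*=J\Phi_k(q_j-u)+o(|q_j-u|^{-d/2}).
$$
For $\lambda\ne0$, the functions $\lambda\cdot\Phi_k$, $k\le p$, cannot all vanish off the origin. Otherwise their symbols would be polynomials that are homogeneous of negative degree, and hence zero, contradicting the invertibility of $K_\infty^\circ$. Each dyadic shell thus contributes an amount of order $\ell^{-d}$ to the Gram matrix, and
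$$
cS^2I\preceq\sum Z_j^*Z_j^{*\top}\preceq CS^2I,\qquad\max|Z_j^*|\le C\ell^{-3d/8}=o(S).
$$
By Lemma A.1(1), $\sum|Z_j^\eta|=O_P(S)$ and $\sum|Z_j^\eta|^2=o_P(S^2)$. In particular, $\max|Z_j|=o_P(S)$.

By (11), the large atoms contribute $O(\ell^{L/4}/\varepsilon)=O(\ell^d)$ to $\zeta_j$ on $\mathcal J$. We can therefore apply Lemma A.1 to $y^\eta$, treating $Z_j^*$ as deterministic. Part (3) gives $\sum Z_j\psi(\zeta_j)=O_P(S)$. Part (2) and Markov's inequality show that, for large $A$ and with high probability,
$$
\sum Z_jZ_j^\top1\{|\zeta_j|\le A\}\succeq cS^2I .
$$

Let $\chi_j$ be the effect on the residuals of the errors in the other coefficients and the intercept. By (18), $\sum|Z_j||\chi_j|=O_P(S)$. Write the error in the coefficients with gap $d/2$ as $\varepsilon\ell^{-d}\lambda$. The criterion is convex in $\lambda$, with gradient
$$
U(\lambda)=\sum Z_j\psi(\zeta_j+\chi_j+\lambda\cdot Z_j).
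$$
On the sphere $|\lambda|=A'/S$ we have $\max|\lambda\cdot Z_j|=o_P(1)$. With high probability, uniformly on this sphere,
$$
\lambda\cdot U(\lambda)\ge c\,\psi'(A+1)A'^2-A'\,O_P(1),
$$
which is positive for large $A'$. By convexity, a minimiser exists and all minimisers lie inside the sphere. The error is thus $O_P(\varepsilon\ell^{-d}/S)=O_P(\delta_{d/2})$. This completes the proof of Theorem 1. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3.1

We condition on the points $(u,v)$, which makes the data Gaussian. The main task is to bound the expected inverse of the conditional covariance matrix. We do so through a leverage function, as in the analysis of random quadrature by Bach (2017). The infinitely many small atoms allow us to avoid logarithmic losses.

In this appendix, $\ell=\ell_n(\alpha_-)$. Vectors $w=(w_{is})$ are indexed by the observations, and $w_i=(w_{is})_{s\in S_i}$. Define
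$$
f_k(u)=(G_{ik}(s-u))_{i,s},\qquad f_w(u)=(w\cdot f_k(u))_{k\le p},\qquad w^\top\Lambda w=h^{-d}\sum_i\ell^{2\alpha_i}|w_i|^2,
$$
and $|||w|||^2=\|f_w\|_2^2+w^\top\Lambda w$.

### C.1 Deterministic bounds

For smooth and compactly supported $\varphi$, we have $G*K\varphi=\varphi$. Hence
$$
\sum_{i,s}w_{is}\varphi_i(s)=\int f_w\cdot K\varphi. \tag{20}
$$
Let $\varphi_i$ be a sum of disjoint bumps of width $ch$, with height $h^{2\alpha_i}w_{is}$ at $s$. The Cauchy–Schwarz inequality gives
$$
h^{-d}\sum_ih^{2\alpha_i}|w_i|^2\le C\|f_w\|_2^2. \tag{21}
$$

Next, take $\varphi$ in (20) to be $e^{-\mathrm i\xi\cdot s}e_i$ times a fixed cutoff that equals one on $\mathcal D$. This bounds $|\sum_sw_{is}e^{-\mathrm i\xi\cdot s}|$ by $C(1+|\xi|)^{\alpha_i}\|f_w\|_2$. The same sum is also at most $Ch^{-d/2}|w_i|$. By (6),
$$
|\hat f_w(\xi)|\le C\min\{1,(\ell|\xi|)^{-\alpha_-}\}\,|||w|||. \tag{22}
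$$

Let $\mathcal E$ be the set of points at distance at least $\eta h$ from all sites. We claim that, for a small fixed $\eta$,
$$
\sup_{\mathcal E}|f_w|^2\le C\ell^{-d}|||w|||^2,\qquad\int_{\mathcal E}|f_w|^2\ge\tfrac12\|f_w\|_2^2. \tag{23}
$$
Let $\varphi$ be an even Schwartz function whose Fourier transform equals one near the origin, and put $\varphi_r=r^{-d}\varphi(\cdot/r)$. Note that $\alpha_-\ge(d+1)/2$. Applying (F1) to $(1-\hat\varphi)(K^r)^{-1}$, with $\nu=-(d+1)/2$ and with $\nu=1$, gives
$$
|f_w(u)-f_w*\varphi_r(u)|\le C\sum_{i,s}r^{\alpha_i-d}|w_{is}|\,\Omega\Big(\frac{s-u}{r}\Big),\qquad\Omega(z)=\min\big(|z|^{-(d-1)/2},|z|^{-d-1}\big). \tag{24}
$$

For the first claim in (23), take $r=\ell$. We have $|f_w*\varphi_\ell|^2\le C\ell^{-d}\|f_w\|_2^2$. For $u\in\mathcal E$, comparison with an integral gives $\sum_s\Omega((s-u)/\ell)^2\le C_\eta(\ell/h)^d$. The claim now follows from (24) and the Cauchy–Schwarz inequality.

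For the second claim, take $r=h$. Since $|f_w*\varphi_h|^2\le C|f_w|^2*|\varphi_h|$, we have $\int_{\mathcal E^c}|f_w*\varphi_h|^2\le C\eta^d\|f_w\|_2^2$. On the ball of radius $\eta h$ about a site $s'$, the right-hand side of (24) has $L^2$ norm at most
$$
C(\eta h^d)^{1/2}\sum_{i,s}h^{\alpha_i-d}|w_{is}|(1+|s-s'|/h)^{-d-1}.
$$
By Schur's test and (21), the squares of these norms sum to at most $C\eta\|f_w\|_2^2$. Choosing $\eta$ small proves (23).

Put $\Lambda_0=\Lambda$ if $\ell>h$, and $\Lambda_0=0$ if $\ell=h$. Define
$$
\Gamma=\sum_k\int_{\mathcal E}f_kf_k^\top\,du+\Lambda_0 .
$$
By (21) and (23), $w^\top\Gamma w$ is comparable to $|||w|||^2$, and $f_k^\top\Gamma^{-1}f_k\le C_0\ell^{-d}$ on $\mathcal E$. By the definition of $\ell$, we also have $\tau^2I\succeq\ell^{2d/\beta-d}\Lambda_0$.

### C.2 The conditional covariance

Given the points $(u,v)$, the data have covariance matrix $\Sigma=\sum vf_k(u)f_k(u)^\top+\tau^2I$, where the sum is over all atoms.

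**Lemma C.1.** *The matrix $\Sigma$ is almost surely invertible, and $\mathsf E\Sigma^{-1}\preceq C\ell^{d-2d/\beta}\,\Gamma^{-1}$.*

*Proof.* Represent the atoms of type $k$ by $v=v_k(e)$. Here $(u,e)$ runs through a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, and $v_k$ is the generalised inverse of the tail of $\rho_k$. Put $N=4C_0\ell^{-d}$, and for $t=1,2,\dots$ let
$$
\Gamma_t=N^{-1}\sum_{u\in\mathcal E,\ (t-1)N<e\le tN}f_k(u)f_k(u)^\top+\Lambda_0 .
$$
These matrices are independent and have mean $\Gamma$. By the lower tail bound, the atoms in $\Gamma_t$ have $v\ge c(tN)^{-2/\beta}$. Since $\sum t^{-2/\beta}<\infty$,
$$
\Sigma\succeq c\,\ell^{2d/\beta-d}\sum_tt^{-2/\beta}\Gamma_t. \tag{25}
$$

Change coordinates so that $\Gamma=I$. Then
$$
\mathsf E(I-\Gamma_t)^2=N^{-1}\sum_k\int_{\mathcal E}|f_k|^2f_kf_k^\top\preceq\tfrac14I .
$$
For a fixed vector $b$, put $b_1=b$ and $b_{t+1}=(I-\Gamma_t)b_t$. By independence,
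$$
\mathsf E\,b_t^\top\Gamma_tb_t=\mathsf E|b_t|^2\le4^{1-t}|b|^2 .
$$
In particular, $b=\sum_t\Gamma_tb_t$ almost surely. For every $w$, the Cauchy–Schwarz inequality and (25) give
$$
(w\cdot b)^2\le C\ell^{d-2d/\beta}\,(w^\top\Sigma w)\sum_tt^{2/\beta}\,b_t^\top\Gamma_tb_t .
$$
The last sum has expectation at most $C|b|^2$. Letting $b$ run through a basis shows that $\Sigma$ is invertible. Dividing by $w^\top\Sigma w$, maximising over $w$ and taking expectations gives the bound. ∎

### C.3 Conclusion

*Proof of Theorem 2.* Since $\mu_k=0$, the conditional law of $y-m$ is that of $Uz$. Here $z$ is a standard Gaussian sequence, and the columns of $U$ are the vectors $\sqrt vf_k(u)$ and the columns of $\tau I$. Let primes denote the corresponding quantities for $K'$, and put
$$
\Delta=\|\Sigma^{-1/2}(U'-U)\|_{\rm HS}.
$$
As $\Sigma^{-1/2}U$ has operator norm one, $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm HS}\le2\Delta+\Delta^2$. The formula for the Gaussian Kullback–Leibler divergence and Pinsker's inequality bound the conditional total variation distance by $C\Delta$ when $\Delta\le1/5$. For larger $\Delta$ this bound is trivial. Hence $\|\mathsf P_K-\mathsf P_{K'}\|_{\rm TV}\le C(\mathsf E\Delta^2)^{1/2}$.

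Adding an atom can only increase $\Sigma$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) and Lemma C.1 therefore give
$$
\mathsf E\Delta^2\le C\ell^{d-2d/\beta}\sum_k\int(f_k'-f_k)^\top\Gamma^{-1}(f_k'-f_k)\,du .
$$
The identity $K'^{-1}-K^{-1}=K^{-1}(K-K')K'^{-1}$ and (6) show that, for all $w$,
$$
|\hat f_w'(\xi)-\hat f_w(\xi)|\le C|\hat f_w(\xi)|\sum_\gamma\|K-K'\|_\gamma(1+|\xi|)^{-\gamma}.
$$
For a complex vector $b$, we have $b^*\Gamma^{-1}b\le2\sup_w|w\cdot b|^2/w^\top\Gamma w$, with the supremum over real $w$. Plancherel's identity and (22) now give
$$
\mathsf E\Delta^2\le C\ell^{d-2d/\beta}\sum_\gamma\|K-K'\|_\gamma^2\int\frac{\min\{1,(\ell|\xi|)^{-2\alpha_-}\}}{(1+|\xi|)^{2\gamma}}\,d\xi .
$$
The integral is at most $C\omega_\gamma^2$, and $\ell^{d-2d/\beta}\omega_\gamma^2=\delta_\gamma^{-2}$. ∎

*Proof of Corollary 3.1.* For small $\ell$, $\delta_\gamma$ is non-decreasing in $\gamma$. Taking $t=c'\delta_\gamma$ with $c'$ small, Theorem 2 gives $\|\mathsf P_{K_0}-\mathsf P_{K_t}\|_{\rm TV}\le1/2$.

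The loss $\min_\Pi\|K-\Pi K'\|_\gamma$ is a pseudometric. For $K=K_t$, $K'=K_0$ and small $t$, the minimum is attained by a $\Pi$ that fixes the coefficients of $K_0$ with gap $\gamma$. The loss between these two operators thus equals $\|K_t-K_0\|_\gamma\ge ct$. Any estimator therefore has loss at least $ct/2$, with probability at least $1/4$, under one of the two laws. ∎
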